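# Accuracy Versus Compactness in Decision Diagrams: A Deterministic One-Pass Lower Bound and Randomized Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Floating-point decision diagrams (DDs) merge values that lie within a threshold of each other, which trades accuracy against compactness. Exact arithmetic avoids this trade-off, but the length of its numbers can grow linearly with the number $m$ of gates. We ask whether a simulation can be both accurate and compact with numbers of logarithmic length.

For deterministic simulators that read the circuit once, it cannot. Consider circuits on $O(\log m)$ qubits whose states all have multi-terminal DDs (MTBDDs) with $O(\log^2m)$ nodes. Constant accuracy on these circuits requires $m^{1/3}$ bits of memory up to polylogarithmic factors, whatever the data structure, and the exponent is tight.

With randomness it can. For symbolically specified standard gates or stochastic matrices, we maintain precisely the graph of the exact MTBDD, with high probability and with an error linear in $m$. Logarithmic precision also suffices for edge-valued DDs of probabilistic systems. For edge-valued DDs of quantum systems we need $\log(1/\mu)$ further bits, where $\mu$ is the smallest norm carried by a node. Up to polylogarithmic factors, this term is unavoidable for deterministic one-pass methods, even if they are told all correct merges.

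## 1 Introduction

The state of a probabilistic or quantum system on $n$ bits is a vector of length $2^n$. Decision diagrams compress this vector by storing repeated subvectors once, and a simulator updates the compressed vector one matrix at a time. The compression depends on equality tests, which rounding errors break. Implementations therefore identify values that differ by at most a threshold $\delta$ [13,14,17]. If $\delta$ is too small the diagram can explode, and if it is too large the answer can be wrong [10].

Brand, Quist, van Dijk and Laarman [6] bound the error of a single MTBDD matrix-vector product by about $(n+1)\varepsilon+\delta2^{n+1}$, where $\varepsilon$ is the machine precision. They note that the resulting choice of $\delta$ is only a heuristic for the number of nodes, and they leave edge-valued DDs (EVDDs) open. Quist, Coopmans and Laarman [12] obtain guarantees on both size and correctness by abandoning floating point. Their exact weights for Clifford+$T$ circuits have length linear in $n$ and in the $T$-count, which can be proportional to the circuit length $m$.

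An uncompressed vector needs only $O(\log m)$ mantissa bits. We study whether such precision is compatible with the compression that exact arithmetic achieves. Our findings are as follows.

1. **No deterministic one-pass method is both accurate and compact.** Constant accuracy can require $\Omega((m/\log^2m)^{1/3})$ bits of memory, although every exact state has an MTBDD with $O(\log^2m)$ nodes. This covers all deterministic threshold rules, normalizations and DD types. The exponent $1/3$ is optimal if only memory between gates is charged.
2. **For MTBDDs, randomness removes the trade-off.** For symbolically specified standard gates or stochastic matrices, one can keep exactly the nodes of the exact diagram, with high probability. The error is linear in $m\varepsilon$ and logarithmic in the number of nodes.
3. **For EVDDs, our guarantee depends on the type of system.** With symbolic input, logarithmic precision suffices in the probabilistic case. In the quantum case, $\log(1/\mu)$ further bits suffice. Deterministic one-pass methods need nearly that many in the worst case, even when all merge decisions are made for them.

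The first two findings give an exponential separation between deterministic and randomized one-pass simulation.

## 2 Preliminaries

### 2.1 MTBDDs and EVDDs

For a vector $\psi$ indexed by $\{0,1\}^n$ and a prefix $x\in\{0,1\}^i$, let $\psi_{|x}$ be the subvector whose indices start with $x$.

The *MTBDD* of $\psi$ has one node on level $i$ for each distinct $\psi_{|x}$, and stores values in its leaves. The *EVDD* has one node for each class of nonzero subvectors that are scalar multiples of each other. It stores weights on the root and on the edges, and an entry of $\psi$ is the product of the weights along its path. Edges to zero subvectors are omitted.

We do not skip levels, which affects sizes by a factor of at most $n+1$. Matrices are stored as MTBDDs with interleaved row and column variables. The *width* of a DD is the largest number of nodes on a level. Its *shape* is its graph with all numbers erased.

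We identify a node with the set of prefixes that reach it. The *mass* of an EVDD node $v$ is
$$\Big(\sum_{x\in v}\|\psi_{|x}\|_2^2\Big)^{1/2}.$$
Its square is the node contribution used for approximation in [16].

### 2.2 Related Techniques

Testing equality through random residues is classical, also for DDs [4]. Lazy exact arithmetic pairs numerical approximations with modular hash codes [3]. Residues tell us which nodes to merge, but they do not tell us which numbers the merged node should receive. This matters because a constant-factor loss per step compounds exponentially, as in the approximate simulation bound of Jozsa and Linden [9].

Our probabilistic projection is related to that of Boyen and Koller [5], but needs no mixing assumption. Our quantum projection is a nodewise version of tensor-train rounding [11]. The adversarial circuits use the exact synthesis method of [1], and the matching upper bound uses core-sets [2].

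## 3 Error and Memory Analysis

This section states the results. All proofs are in Appendix A.

### 3.1 Framework

1. **Systems.** Let $\psi_0=|0^n\rangle$ and $\psi_t=M_t\psi_{t-1}$ for $1\le t\le m$. In the *quantum* case the $M_t$ are unitary and $\|\cdot\|$ is the $\ell_2$-norm. In the *probabilistic* case they are column stochastic and $\|\cdot\|$ is the $\ell_1$-norm. Each $M_t$ has an MTBDD with at most $R$ nodes. Each exact $\psi_t$ has a DD, of the type under discussion, with at most $S$ nodes.

2. **Symbolic input.** Fix $\zeta=e^{2\pi i/N}$, with $N$ a power of two, and a transcendental number $z$. The input is *symbolic of height $h$* if each matrix has a positive integer denominator $D$ such that its entries have the form $f(\zeta,z)/D$, with $f$ an integer Laurent polynomial. We require $N$ and the absolute exponents of $z$ to be at most $h$. We require $D$ and the sum of the absolute coefficients of $f$ to be at most $2^h$. Entries are supplied on request, modulo a prime or to a given precision.

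3. **Arithmetic.** Stored numbers have precision $\varepsilon=\Theta(2^{-b})$. MTBDD leaves are floating-point numbers with $b$ mantissa bits, and each operation has relative error at most $\varepsilon$ [7]. EVDD weights are $b$-bit fixed-point numbers. Temporary integers within a step may be polynomially longer.

4. **Deterministic simulators.** A *deterministic $s$-bit simulator* is an automaton with at most $2^s$ memory states. It reads the gates once, in order, and its final memory state determines an output vector. Transitions may perform any computation. A simulator that rereads earlier gates is outside this model.

Symbolic input includes rational matrices and Clifford+$T$ gates. It includes the quantum Fourier transform, with $h=O(2^n)$. It also includes rotations by bounded angles with $d$ decimal places: take $z=e^{i/(2\cdot10^d)}$, which is transcendental by Lindemann's theorem, and $h=O(10^d)$.

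### 3.2 Error Bounds

Algorithm 1 uses no merging threshold. It maintains a DD $\bar\psi$ over a finite field, which determines the shape, and a numerical DD $\hat\psi$ of that shape. It is given bounds on $m$, $S$ and $h$.

> **Algorithm 1: Simulation with residues and projection.**
> 1. Choose a random prime $p$ and a reduction $M\mapsto\bar M$ to $\mathbb F_p$.
> 2. Set $\bar\psi$ and $\hat\psi$ to $|0^n\rangle$.
> 3. For $t=1,\dots,m$:
>    - set $\bar\psi\gets\bar M_t\bar\psi$, and let $G$ be the shape of its DD;
>    - set $\hat\psi\gets\mathrm{Project}(M_t\hat\psi,G)$.

The product $M_t\hat\psi$ is never built as a DD. For MTBDDs, Project averages it over the indices of each leaf. For EVDDs, it uses conditional probabilities in the probabilistic case and leading singular vectors in the quantum case.

Call a run *faithful* if, at every step, $G$ is the shape of the exact DD of $\psi_t$. Throughout, $0<\tau\le1/2$.

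**Lemma 1.** *For symbolic input of height $h$, residues of $O(\log(hnmS/\tau))$ bits make the run faithful with probability at least $1-\tau$. This holds for MTBDDs and EVDDs. In a faithful run, updating $\bar\psi$ takes time polynomial in $n,R,S$ and $\log p$.*

**Theorem 1 (MTBDDs).** *Consider a quantum or probabilistic system with symbolic input. Let $\kappa$ bound the operator norms of the entrywise absolute values $|M_t|$. In a faithful run with MTBDDs, each projection takes time polynomial in $n,R,S,b$, and*
$$\|\hat\psi_m-\psi_m\|=O\big(\kappa m\varepsilon\log(RS)\big),$$
*provided that $\kappa m\varepsilon\log(RS)\le1$.*

We can take $\kappa=1$ for stochastic matrices, and $\kappa=\sqrt2$ for single-qubit gates with any number of controls. In these cases, $b=\log(m/\tau)+\log\log(RS)+O(1)$ gives error at most $\tau$.

**Theorem 2 (EVDDs).** *For symbolic input, a faithful run with EVDDs satisfies the following.*

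*(a) For a probabilistic system, $b=O(\log(mn/\tau))$ gives $\|\hat\psi_m-\psi_m\|_1\le\tau$.*

*(b) For a quantum system, suppose that every node of every exact state has mass at least $\mu$, and let $K=m(n+2)$. If $\varepsilon\le\mu/(48K^{3/2})$, then $\|\hat\psi_m-\psi_m\|_2\le12K\varepsilon$.*

*In both cases each projection takes time polynomial in $n,R,S,b$.*

Neither theorem requires distinct nodes to be numerically well separated.

### 3.3 Adversarial Instances for Every Deterministic Simulator

Let $\mathcal G$ consist of the gates $X$, $Z$ and $H$, each with any number of positive or negative controls.

**Theorem 3 (lower bound).** *For every $s\ge2$ there is an $n=\Theta(\log s)$ with the following property. Every deterministic $s$-bit simulator has componentwise error greater than $1/6$ on some $n$-qubit circuit over $\mathcal G$ such that*

- *the circuit has $O(s^3\log^2s)$ gates, and*
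- *every intermediate state has an MTBDD with $O(n^2)$ nodes.*

**Corollary 1.** *Theorem 3 holds for Clifford+$T$ circuits, with $O(s^3\log^3s)$ gates and $n^{O(1)}$ nodes.*

On the circuits of Theorem 3, an accurate deterministic simulator needs $2^{\Omega(n)}$ bits, whereas Algorithm 1 stores $O(n^3)$ bits between gates. These circuits are exponentially long in $n$. Adding idle qubits shows that no fixed polynomial amount of memory suffices for all polynomial-length circuit families with $O(n)$-node states.

The idea is as follows. Let $|u\rangle$ be the uniform superposition of $k\approx2s$ basis states. We arrange that a tiny part of the state is $Z^j|u\rangle$, for a string $j$ that the simulator has forgotten. The entry of this vector at index $0$ does not depend on $j$. The circuit can therefore remove that entry and replace it from a known reserve. By overflowing the simulator's memory, it also gives the removed piece a forgotten sign pattern.

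Each such round takes about $s$ gates. About $s$ rounds double the squared norm of the forgotten part, and about $s$ doublings make it constant. Up to logarithms, the resulting $s^3$ cannot be reduced.

**Theorem 4 (tightness).** *For circuits over $\mathcal G$ with at most $m$ gates, whose states have MTBDDs with at most $S$ nodes, there is a deterministic simulator with $\ell_2$-error at most $\tau$ and*
$$O\big(m^{1/3}S^2(n+\log(m/\tau))\big)$$
*bits of memory. Its transitions are not claimed to be efficient.*

The numerical half of Algorithm 1 is deterministic and learns only shapes from the residues. By Theorem 1, this information suffices for MTBDDs. For quantum EVDDs it does not suffice to remove $\mu$.

**Theorem 5 (correct merges are not enough).** *For every $s\ge2$ there is an $n=\Theta(\log s)$ with the following property. Let a deterministic $s$-bit simulator receive, with each gate, the EVDD shape of the exact state after that gate. It still has $\ell_2$-error greater than $1/4$ on some sequence of $O(s^3\log^2s)$ unitaries with symbolic entries, for which*
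$$R=O(n),\qquad S=O(n^2),\qquad \log(1/\mu)=O(s\log s).$$

These diagrams have only $O(\log^2s)$ nodes. In the worst case, such a method therefore needs $\log(1/\mu)$ bits per node, up to factors polylogarithmic in $m$.

### 3.4 Parameter Suggestions

For MTBDDs, double precision suffices for long circuits. Take $10^6$ controlled single-qubit gates on $60$ qubits, with $RS\le2^{40}$ and $\varepsilon=4\cdot10^{-16}$. The explicit bound (1) in Appendix A.2 gives a total error below $3\cdot10^{-8}$. For comparison, with $\delta=10^{-15}$, the bound of [6] exceeds $10^3$ after one gate.

For quantum EVDDs, $b=\log(1/\mu)+O(\log(mn/\tau))$ suffices. Small amplitudes need not make $\mu$ small, since a node collects the contributions of all its paths. For example, $\mu=1$ when all states are product states.

## 4 Conclusion

*Summary.* The conflict between accuracy and compactness affects every deterministic one-pass simulator, so no better threshold rule can remove it in the worst case. For symbolic input, random residues and projection remove it for MTBDDs and probabilistic EVDDs. For quantum EVDDs they remove it at a cost governed by the smallest node mass.

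*Future Work.* We leave open whether a randomized EVDD algorithm can avoid the dependence on $\mu$. By Theorem 5, a one-pass algorithm would have to use randomness for more than finding shapes. We have not treated LIMDDs, optimized the constants in the lower bound, or implemented the algorithms.

## A Proofs

### A.1 Finding the shapes (Lemma 1)

We use the following quantitative form of Linnik's theorem [8, Ch. 18]. There are constants $c_0,c_1>0$ such that, for $N$ a power of two and $y\ge(2N)^{c_1}$, the interval $[\sqrt y,y]$ contains at least $c_0y/(N\log y)$ primes $p\equiv1\pmod N$. Exceptional zeros cause no loss here, because real characters modulo $N$ have conductor at most $8$.

Let $y=(hnmS/\tau)^C$ for a large constant $C$, and choose such a prime uniformly by rejection sampling. Send $\zeta$ to an element of order $N$ in $\mathbb F_p^*$, and send $z$ to a uniform element of $\mathbb F_p^*$. At most $hm$ primes divide a denominator. For any other $p$, these choices define a ring homomorphism, since $z$ is transcendental.

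*Witnesses.* The homomorphism preserves equalities and vanishing $2\times2$ minors. To preserve the inequalities, choose a representative prefix $x_v$ for each node $v$ of each exact state, and select $O(mS^2)$ nonzero *witnesses* as follows.

- For MTBDDs, take a difference of entries for each pair of representatives on a level.
- For EVDDs, take a minor for each such pair. Also take an entry of $\psi_{|x_v}$ for each node, and an entry of $\psi_{|x_vc}$ for each edge $(v,c)$.

If all witnesses have nonzero images, the shapes are preserved. For MTBDDs this is immediate. For EVDDs we must also check that every nonzero subvector has a nonzero image. This follows by induction on the prefix. If $x\in v$ and $\bar\psi_{|x}\ne0$, then $\bar\psi_{|x}$ is a nonzero multiple of $\bar\psi_{|x_v}$, so $\bar\psi_{|xc}\neq0$ for each edge $(v,c)$.

*Failure probability.* After clearing denominators, a witness has the form $\sum_{|e|\le2hm}c_ez^e$ with $c_e\in\mathbb Z[\zeta]$. All conjugates of each $c_e$ have modulus at most $2^{2(n+h)m+1}$.

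Choose $c_e\neq0$. Its field norm is a nonzero integer with at most $h(2(n+h)m+1)$ prime factors. Since $c_e$ divides its norm, its image is nonzero for every other prime. The witness then vanishes with probability at most $4hm/(p-1)$ over the image of $z$. For large $C$, a union bound gives total failure probability at most $\tau$.

*Running time.* Pairing nodes of the two DDs expresses $(\bar M\bar\psi)(x)$ as a matrix product $A_1(x_1)\cdots A_n(x_n)$ with dimensions at most $RS$. Gaussian elimination from the bottom level upward makes the suffix vectors on each level linearly independent, as in [15].

Subvectors are then zero, equal or proportional exactly when their row vectors $A_1(x_1)\cdots A_i(x_i)$ are. We build the DD from the top, keeping one row vector per node. This takes polynomial time because the result has at most $S$ nodes. ∎

### A.2 MTBDDs (Theorem 1)

Let $I_w$ be the index set of a leaf $w$ of the new shape, and let $\Pi$ average a vector over each $I_w$. Then $\Pi\psi_t=\psi_t$, and $\Pi$ has norm $1$ in both $\ell_1$ and $\ell_2$.

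For a matrix leaf $u$ and a leaf $v$ of the old vector, let $N_{uvw}$ count the pairs $(i,j)$ such that $(i,j)$ reaches $u$, $j$ reaches $v$, and $i\in I_w$. Path counting in the product of the three graphs computes these integers in polynomial time. The value of $\Pi M_t\hat\psi_{t-1}$ on $I_w$ is
$$\sum_{u,v}\frac{N_{uvw}}{|I_w|}\,\mathrm{val}(u)\,\mathrm{val}(v).$$
Project evaluates this expression by pairwise summation. It sets results of modulus below $2^{-n}\varepsilon$ to zero, which keeps exponents short and costs at most $\varepsilon$ in norm.

Each term undergoes at most $r=4+\lceil\log_2(RS)\rceil$ roundings, including those of the ratio and the matrix entry. With $\gamma=(1+\varepsilon)^r-1$, the rounding error is componentwise at most $\gamma\,\Pi|M_t||\hat\psi_{t-1}|$. Moreover,
$$\Pi M_t\hat\psi_{t-1}-\psi_t=\Pi M_t(\hat\psi_{t-1}-\psi_{t-1}).$$
Hence $e_t=\|\hat\psi_t-\psi_t\|$ satisfies $e_t\le e_{t-1}+\kappa\gamma(1+e_{t-1})+\varepsilon$. It follows that
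$$e_m\le(1+\kappa\gamma+\varepsilon)^m-1,\tag{1}$$
which gives the stated bound. ∎

### A.3 Probabilistic EVDDs (Theorem 2a)

*The projection.* Approximate the entries of $M_t$ from below by nonnegative dyadic numbers, within $2^{-n}\varepsilon$. Let $\phi$ be the product of this matrix with $\hat\psi_{t-1}$. Write $\phi(v)$ and $\phi(v,c)$ for the sums of $\phi$ over the paths through a node and an edge of the new shape. Dynamic programming on the product graph computes these sums exactly.

Give the root weight $\|\phi\|_1$. Give each edge weight $\phi(v,c)/\phi(v)$, or zero if $\phi(v)=0$. Call the resulting vector $\phi'$. Project rounds all these weights down to obtain $\hat\psi_t$. By induction, these vectors are supported within the support of $\psi_t$ and have sum at most $1$.

*The error.* For nonnegative $\xi$, let $F(\xi,\psi)=\sum_x\xi(x)\ln(\xi(x)/\psi(x))$. We use three facts.

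1. For stochastic $M$, the log-sum inequality gives $F(M\xi,M\psi)\le F(\xi,\psi)$.

2. By induction on the level, $\phi$ and $\phi'$ have the same sum through every edge. On the support of $\phi'$, which contains that of $\phi$, the function $\ln(\phi'/\psi_t)$ is a constant plus a sum of edge terms. Therefore
$$F(\phi',\psi_t)=\sum_x\phi(x)\ln\frac{\phi'(x)}{\psi_t(x)}=F(\phi,\psi_t)-F(\phi,\phi')\le F(\phi,\psi_t).$$

3. Suppose that $0\le d\le\xi$ and $\|d\|_1\le\theta\le1/e$. Then $F(\xi,\psi)\ge F(\xi-d,\psi)+F(d,\psi)$, and the log-sum inequality gives $F(d,\psi)\ge\theta\ln\theta$. Thus removing $d$ raises $F$ by at most $\theta\ln(1/\theta)$.

Rounding the matrix and rounding the weights each remove at most $\theta=(2n+1)\varepsilon$ from the sum. Consequently,
$$F(\hat\psi_m,\psi_m)\le2m\theta\ln(1/\theta),\qquad w:=\|\hat\psi_m\|_1\ge1-2m\theta.$$
For $m\theta\le1/4$, the relative entropy of $\hat\psi_m/w$ from $\psi_m$ is $F/w-\ln w=O(m\theta\ln(1/\theta))$. Pinsker's inequality gives
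$$\|\hat\psi_m-\psi_m\|_1=O\big(\sqrt{m\theta\ln(1/\theta)}\big).$$
This is at most $\tau$ for a suitable $b=O(\log(mn/\tau))$. ∎

### A.4 Quantum EVDDs (Theorem 2b)

We need a perturbation bound whose leading constant is exactly $1$. In the following lemma, matrix norms are Frobenius norms.

**Lemma 2.** *Let $A$ have rank one and norm $\sigma$, and let $\|E\|=e<\sigma/2$. A best rank-one approximation $B$ of $A+E$ satisfies $\|B-A\|\le e\,(1-4e^2/\sigma^2)^{-1/2}$.*

*Proof.* Let $a$ be a unit vector spanning the column space of $A$. Let $g$ and $f$ be the leading left and right singular vectors of $A+E$, and put $P=ff^*$. Then $B=(A+E)P=gg^*(A+E)$, so
$$\|B-A\|^2=\|EP\|^2+\|A(I-P)\|^2.$$
From $g^*(A+E)(I-P)=0$ we obtain $|g^*a|\,\|A(I-P)\|\le\|E(I-P)\|$. Thus $\|B-A\|\le e/|g^*a|$. Finally,
$$\sigma\sqrt{1-|g^*a|^2}=\|(I-gg^*)A\|\le\|A+E-B\|+e\le2e.\qquad∎$$

*The projection.* Round the entries of $M_t$ within $2^{-n}\varepsilon$, and let $\phi$ be the product of this matrix with $\hat\psi_{t-1}$. We assign a vector $f_v$ to each node of the new shape, from the bottom up. The terminal receives $1$.

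For a node $v$ with children $v_c$, let $V_v$ be the span of the one or two vectors $|c\rangle\otimes f_{v_c}$. Project the subvectors $\phi_{|x}$, for $x\in v$, onto $V_v$, and take a unit vector in their leading singular direction. Its coefficients, rounded within $\varepsilon$, are the edge weights of $v$ and define $f_v$.

Inductively, $f_v$ lies within $3\varepsilon$ of that unit vector, so $1/2\le\|f_v\|\le2$ and the weights are bounded. The root weight is $\langle f_{\rm root},\phi\rangle/\|f_{\rm root}\|^2$, rounded within $\varepsilon$.

*The error.* Define $\phi^{(i)}$ by projecting each level-$i$ subvector of $\phi$ onto the vector $f_v$ of its node, or to zero if its prefix reaches no node. These projections have nested ranges. The first, $\phi^{(n)}$, only erases entries at which $\psi_t$ vanishes, so it does not increase the error.

For a node $v$ on level $i$, the exact subvectors with prefixes in $v$ form a rank-one matrix of norm at least $\mu$. Apart from rounding, the passage from $\phi^{(i+1)}$ to $\phi^{(i)}$ replaces the corresponding computed matrix by its best rank-one approximation. Different nodes use disjoint rows. Rounding changes each projector by at most $3\varepsilon$ in operator norm. By Lemma 2, an error $\eta\le\mu/4$ therefore becomes at most
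$$\eta\,(1-4\eta^2/\mu^2)^{-1/2}+6\varepsilon.\tag{2}$$

Rounding $M_t$ and rounding the root weight each add at most $2\varepsilon$. The whole run thus consists of $K$ updates bounded by (2). While $\eta\le12K\varepsilon\le\mu/(4\sqrt K)$, the factor in (2) is at most $(1-1/(4K))^{-1/2}$. The product of $K$ such factors is below $2$. Induction gives $\eta\le12K\varepsilon$ throughout.

*Running time.* Each singular direction comes from a Gram matrix of order at most two. Dynamic programming over tuples of a constant number of nodes computes this matrix exactly. Since $\eta\le\mu/4$, the leading singular value is at least three times the second. The direction can therefore be found to precision $\varepsilon$ in polynomial time. ∎

### A.5 The lower bound (Theorem 3)

Fix an $s$-bit simulator, and let $k=2^q$ be the least power of two with $k\ge2s$.

**Registers and labels.** We use four $q$-qubit registers $\mathsf{E,P,Q,C}$. Registers omitted from a formula are zero. Let $|u\rangle=H^{\otimes q}|0\rangle$. For $j\in\{0,1\}^q$, let $Z^j$ apply $Z$ to the qubits selected by $j$, so that $H^{\otimes q}Z^j|u\rangle=|j\rangle$.

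There are also $O(q)$ *labels*. Each has its own qubit, and a label is represented by setting only that qubit to $1$. Label qubits come first in the variable order.

A *label operation* negates one label, swaps two labels, or applies the Hadamard matrix to two labels. Negation is one $Z$ gate. An operation on labels $\lambda,\lambda'$ is a CNOT from $\lambda$ to $\lambda'$, an $X$ or $H$ on $\lambda$ controlled by $\lambda'$, and the same CNOT again. Register controls can be added to the middle gate.

**Simple states.** A *basic vector* on the registers is a product of the single-qubit states $|0\rangle,|1\rangle,|\pm\rangle$, except that its factor on $\mathsf C$ may be the indicator vector of an interval. Its MTBDD has constant width.

A state is *simple* if $O(q)$ assignments of the label qubits carry nonzero vectors, each a linear combination of at most two basic vectors. A simple state has width $O(q)$, and hence $O(n^2)$ nodes. A circuit is simple if all its intermediate states are.

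**Hidden states.** A state $\psi$ is *hidden in $\mathsf P$* if there are a memory state $\sigma$ and a set $J\subseteq\{0,1\}^q$, with $|J|\ge k/2$, such that the following holds. For every $j\in J$, some simple circuit produces $Z^j_{\mathsf P}\psi$ and leaves the simulator in $\sigma$. The same definition applies to $\mathsf E$ and $\mathsf Q$.

A gate that uses $\mathsf P$ only for controls commutes with $Z^j_{\mathsf P}$. Appending it to all these circuits therefore gives another hidden state, provided that simplicity is preserved.

**Lemma 3 (transfer).** *Let $\psi=\psi'+\psi''$ be hidden in $\mathsf P$. Suppose that $\psi'$ has $\mathsf Q=0$ and that $\psi''$ has $\mathsf P$ in state $|u\rangle$. Then $\psi$ is also hidden in $\mathsf Q$, by circuits that are $O(kq)$ gates longer.*

*Proof.* For a table $f:J\to\{0,1\}^q$, define a circuit $O_f$ as follows. Apply $H^{\otimes q}$ to $\mathsf P$. For each $j\in J$, apply $Z^{f(j)}_{\mathsf Q}$ controlled on $\mathsf P=j$. Then apply $H^{\otimes q}$ to $\mathsf P$ again. The assumptions give
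$$O_fZ^j_{\mathsf P}\psi=Z^j_{\mathsf P}Z_{\mathsf Q}^{f(j)}\psi.$$
Each intermediate state differs from $\psi$ by uncontrolled $H$ and $Z$ gates on $\mathsf P$ and $\mathsf Q$, so it is simple.

Starting from $\sigma$, some memory state is reached by at least
$$k^{|J|}2^{-s}\ge(k/2)^{|J|}$$
tables. Hence there is a $j^*\in J$ at which these tables take at least $k/2$ different values.

For each such value $i$, choose one of these tables with $f(j^*)=i$. Run the circuit for $j^*$, then $O_f$, then $Z^{j^*}_{\mathsf P}$. The output is $Z^i_{\mathsf Q}\psi$, and the final memory state does not depend on $i$. ∎

The next lemma is the column reduction of [1].

**Lemma 4 (synthesis).** *Fix $d$. Let $L\ge1$ and $v\in(2^{-L}\mathbb Z)^d$, with $\|v\|_2\le1$. There are $O(L)$ label operations on $d+4$ labels whose product has entries in $2^{-L}\mathbb Z$ and has first column $(v,g)$ for some $g$.*

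*Proof.* Lagrange's four-square theorem completes $v$ to a unit vector with denominator $2^L$. The squares of its numerators sum to $4^L$, so the number of odd numerators is divisible by four. Change signs to make them $1$ modulo $4$, and apply $H\otimes H$ to disjoint groups of four. All numerators become even.

After $L$ repetitions we have a signed basis vector, which we move to the first basis vector. Reverse the sequence. ∎

**Lemma 5 (seed).** *Circuits of $O(kq)$ gates hide in $\mathsf P$ a state*
$$a\,|\mathrm{main}\rangle|u\rangle_{\mathsf P}+\rho.$$
*Here $a=A/\sqrt2^{\,L}\le1/2$ for positive integers $A$ and $L=O(qs)$. The vector $\rho$ uses other labels and has $\mathsf P=\mathsf Q=\mathsf C=0$. Two of its labels carry amplitude $1/2$ with all registers zero.*

*Proof.* Prepare four labels with amplitude $1/2$, and call one of them active. We maintain the following after stage $l$:

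- for one state $\psi$, all $Z_{\mathsf E}^j\psi$ with $j\in\{0,1\}^l0^{q-l}$ are produced by simple circuits that reach a common memory state;
- only the first $l$ qubits of $\mathsf E$ are used;
- the active label carries $a_l|+\rangle^{\otimes l}$.

This holds for $l=0$ with $a_0=1/2$.

For $t=0,\dots,2^s$, Lemma 4, padded with an identity, gives an orthogonal $16\times16$ matrix $V_t$ with top-left entry $t/2^s$. Regard $y_t=V_t/4$ as a unit vector on $256$ labels. Move the active component to a fresh block of $260$ labels and prepare $y_t$ there, using $O(s)$ gates. By the pigeonhole principle, two choices $t\ne t'$ lead to the same memory state.

The orthogonal map
$$Y\mapsto V_tY^{\mathsf T}V_{t'}$$
exchanges $y_t$ and $y_{t'}$, and takes $O(s)$ label operations. Apply it controlled on qubit $l+1$ of $\mathsf E$, between two $H$ gates on that qubit. With $y_\pm=(y_t\pm y_{t'})/2$, the two choices become
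$$|0\rangle y_++|1\rangle y_-\qquad\text{and}\qquad|0\rangle y_+-|1\rangle y_-.$$
Other labels are unchanged. The two full states therefore differ by $Z$ on this qubit.

Both $y_+$ and $y_-$ are nonzero, because $V_t\ne\pm V_{t'}$. Let $W_0$ and $W_1$ be the matrices that Lemma 4 gives for $\|y_-\|^2y_+$ and $\|y_+\|^2y_-$. Apply $W_c^{\mathsf T}$ controlled on the same qubit having value $c$. The first label of the block becomes the active label, with
$$a_{l+1}=\sqrt2\,\|y_+\|^2\|y_-\|^2a_l.$$
The product of the squared norms is a positive multiple of $2^{-4s-12}$. Throughout the stage, each label of the block carries a fixed basic vector on the other qubits, times a vector on qubit $l+1$. Thus the stage is simple.

After $q$ stages the state is hidden in $\mathsf E$. Call the active label main. Controlled on main, apply $H^{\otimes q}$ to $\mathsf P$. Use Lemma 3 to transfer from $\mathsf E$ to $\mathsf P$. Finally, controlled on main, apply $H^{\otimes q}$ to $\mathsf E$. ∎

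**Lemma 6 (doubling).** *Suppose that*
$$a|\mathrm{main}\rangle|u\rangle_{\mathsf P}+a|\mathrm{supply}\rangle+\rho$$
*is hidden in $\mathsf P$, where $\rho$ has $\mathsf P=\mathsf Q=\mathsf C=0$ and avoids the labels main, supply and bank. Then $O(k^2q)$ further gates hide $\sqrt2\,a|\mathrm{main}\rangle|u\rangle_{\mathsf P}+\rho$ in $\mathsf P$.*

*Proof.* Put $\alpha=a/\sqrt k$. Omit $\rho$, and write states as $|\text{label},\mathsf C\rangle|\mathsf P,\mathsf Q\rangle$. For $0\le r\le k$, define
$$\xi_r=a|\mathrm{main},0\rangle|u,0\rangle+\alpha\sum_{c<r}|\mathrm{bank},c\rangle|u,0\rangle+\alpha\sum_{c\ge r}|\mathrm{supply},c\rangle|0,0\rangle,$$
where $0\le c<k$. Applying $H^{\otimes q}$ to $\mathsf C$, controlled on supply, hides $\xi_0$. The following round takes a hidden $\xi_r$ to a hidden $\xi_{r+1}$.

1. Controlled on main, apply $H^{\otimes q}$ to $\mathsf Q$.
2. Controlled on $\mathsf Q=0$, exchange $|\mathrm{main},0\rangle$ and $|\mathrm{bank},r\rangle$.
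3. Controlled on bank, apply $H^{\otimes q}$ to $\mathsf Q$.

These steps do not touch $\mathsf P$. With $|w\rangle=|u\rangle-k^{-1/2}|0\rangle$, they give
$$a|\mathrm{main},0\rangle|u,w\rangle+\alpha\sum_{c\le r}|\mathrm{bank},c\rangle|u,u\rangle+\alpha\sum_{c\ge r}|\mathrm{supply},c\rangle|0,0\rangle.$$

4. Use Lemma 3 to hide this state in $\mathsf Q$.
5. On main and on bank, apply $H^{\otimes q}$ to $\mathsf P$, returning it to zero.
6. Controlled on $\mathsf Q=0$, exchange $|\mathrm{main},0\rangle$ and $|\mathrm{supply},r\rangle$.
7. Swap $\mathsf P$ and $\mathsf Q$.

Steps 5 and 6 use $\mathsf Q$ only for controls. Step 6 restores the main component, since $\langle0|w\rangle=0$ and $a|w\rangle+\alpha|0\rangle=a|u\rangle$. Step 7 therefore leaves $\xi_{r+1}$ hidden in $\mathsf P$.

To implement an exchange, set $\mathsf C=r$ on main with controlled $X$ gates, swap the two labels controlled on $\mathsf C=r$ and $\mathsf Q=0$, and undo the $X$ gates. In steps 1–6, bank and supply each carry one basic vector, and main carries at most two. Step 7 treats one pair of qubits at a time, and its CNOTs create at most two basic vectors per label. The round is therefore simple, and it has $O(kq)$ gates.

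After $k$ rounds, apply $H^{\otimes q}$ to $\mathsf C$ on bank. Main and bank now carry the same vector, and a label Hadamard combines them. ∎

**Supplying the amplitudes.** Each doubling needs a supply of amplitude exactly $a$. We must provide it without leaving new labels occupied each time.

Use the two labels of amplitude $1/2$ from Lemma 5 as reservoirs, each with five auxiliary labels. For $\beta=A/\sqrt2^{\,L}\le1/2$, we can *borrow* $\beta$ from a full reservoir with $O(L)$ gates. If $L$ is even, apply Lemma 4 to $(2\beta,0)$. If $L$ is odd, apply it to $(\sqrt2\beta,\sqrt2\beta)$ and combine the first two labels by a Hadamard. Then move the first label's amplitude $\beta$ to an empty label.

Fix one such circuit for each $\beta$. Its inverse *repays* the loan: it consumes amplitude $\beta$ and restores the full reservoir.

After Lemma 5, borrow $a$ from the first reservoir into a label that is never used again. While $\sqrt2a\le1/2$, repeat the following.

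1. Borrow $\sqrt2a$ from the full reservoir, and split it into two labels of amplitude $a$.
2. Repay the other reservoir with one of them.
3. Use the other as the supply in Lemma 6.

Afterwards main has amplitude $\sqrt2a$, one reservoir has lent $\sqrt2a$, and the other is full. The process can therefore continue. All reservoir operations act on components whose registers are zero, so they preserve simplicity and hiddenness.

**Completing the proof.** Initially $a\ge2^{-O(qs)}$, so there are $O(qs)$ doublings. Each costs $O(k^2q)$ gates, for a total of $O(s^3\log^2s)$. At the end, $a>1/(2\sqrt2)$.

Choose distinct $j,j'\in J$, and append $H^{\otimes q}$ on $\mathsf P$ to their circuits. The amplitude of $|\mathrm{main}\rangle|j\rangle_{\mathsf P}$ is $a$ in one output and $0$ in the other. The simulator returns the same vector for both. On one of them, its error is at least $a/2>1/6$. ∎

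### A.6 Variants of the lower bound

*Proof of Corollary 1.* Replace each multiply controlled gate as follows. Compute the successive conjunctions of its controls, in variable order, into ancillas placed last. Apply the singly controlled gate, and uncompute. This uses $O(n)$ gates on at most three qubits each.

Between these gates, the ancillas are determined by the number of initial controls that are satisfied. Tracking this number multiplies the width by $O(n)$.

Each of these gates has a standard constant-size Clifford+$T$ circuit on the same qubits. Any linear map on three qubits takes width $w$ to at most $8w^8$. Indeed, a new subvector is determined by the prefix's values on those qubits and the at most eight old nodes obtained by varying them. All intermediate diagrams thus have polynomial size. A Clifford+$T$ simulator composed with this translation is a simulator for $\mathcal G$, so Theorem 3 applies. ∎

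*Proof of Theorem 5.* Applying $Z$ gates does not change which subvectors are zero or proportional. It therefore preserves the EVDD shape. The argument of A.5 remains valid as long as, whenever we append one gate to circuits with a common memory state, the resulting states differ only by $Z$ gates. Three changes ensure this.

1. In Lemma 5, treat the controlled exchange of $y_t,y_{t'}$ and its two surrounding $H$ gates as one gate. It acts on a constant number of qubits.
2. In Lemma 3, conjugate each controlled $Z$ separately by $H^{\otimes q}$ on $\mathsf P$, and treat the result as one gate. It has the form $I+|\chi\rangle\langle\chi|\otimes(Z-I)$, where $|\chi\rangle=Z^j|u\rangle$.
3. Omit the final Hadamards. The two outputs are then at $\ell_2$-distance $\sqrt2a>1/2$.

Every other gate commutes with the relevant $Z$ gates, or is a CNOT and so conjugates them to products of $Z$ gates. All gates have constant-width MTBDDs, so $R=O(n)$.

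It remains to bound $\mu$. Every amplitude has the form $(v+w\sqrt2)/2^L$ with integers $v,w$ and $L=O(qs)$. For the seed and the reservoirs this follows from their gate counts, and for the rounds it follows from the displayed formulas.

Replacing $\sqrt2$ by $-\sqrt2$ preserves unitarity, so $|v-w\sqrt2|\le2^L$. For a nonzero amplitude, $|v^2-2w^2|\ge1$, and hence its modulus is at least $4^{-L}$. The mass of any node is at least as large. ∎

### A.7 Tightness (Theorem 4)

We use the core-set theorem of [2]. Every finite set in Euclidean space has a subset of at most $2k$ points whose smallest enclosing ball, expanded by a factor $1+1/k$, contains the whole set. The center of that ball is a convex combination of the subset.

Let $k=\lceil m^{1/3}\rceil$. The simulator buffers $k$ gates at a time. It stores a center $\phi$ within distance $\eta$ of the exact state at the start of the buffer. Initially $\phi=\psi_0$ and $\eta=\tau e^{-3k}$.

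When the buffer is full, let $U$ be its product. Consider all unit vectors within distance $\eta$ of $U\phi$ whose MTBDDs have at most $S$ nodes. The exact state is among them. Apply the core-set theorem to a finite $(\eta/k)$-net of this set. We obtain members $v_1,\dots,v_{2k}$ and a convex combination
$$v_1+\sum_{i=2}^{2k}\lambda_i(v_i-v_1)$$
within distance $(1+2/k)\eta$ of the exact state.

Store the $2k$ summands as separate MTBDDs, with leaves rounded to a grid of spacing $\eta2^{-n}/(2k^2)$. This adds at most $\eta/k$ to the error, so the new radius is $(1+3/k)\eta$. There are at most $k^2$ full buffers, and the radius never exceeds $\tau$. The output is the center multiplied by the gates still in the buffer.

Each difference has at most $S^2$ nodes and entries of modulus at most $2\eta$. It therefore needs $O(S^2(n+\log k))$ bits. Only $v_1$ needs high precision, and it takes $O(S(n+k+\log(1/\tau)))$ bits. The buffer, and a counter that determines $\eta$, take $O(kn)$ bits. Adding these gives the stated bound. ∎
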